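# Constant-Factor Approximations for TSP with Arbitrary Deadlines in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study TSP with deadlines. The input is a directed or undirected graph with edge lengths, nodes $s,t$, a budget $B$, and a reward and a deadline for each node. The goal is an $s$-$t$ walk of length at most $B$ that maximizes the reward of the nodes reached by their deadlines. We show that an $\alpha$-approximation for orienteering yields a $(1+\epsilon)(\alpha+1)$-approximation for this problem, for every fixed $\epsilon>0$. The running time is quasi-polynomial in the size of the input. Lengths and deadlines may be arbitrary integers written in binary, and no deadline is relaxed. This gives the following, both in quasi-polynomial time.

- A $3+\epsilon$ approximation in undirected graphs. The constant-factor algorithm of Friggstad and Swamy [12] takes time exponential in the number of bits of the lengths.
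- An $O(1)$ approximation in directed graphs. The best published ratio is $O(\sqrt{\log n/\log\log n})$, achieved in polynomial time [15].

Whether a constant ratio is possible in polynomial time remains open.

## 1 Introduction

In the *orienteering* problem we are given a graph $G=(V,E)$ with non-negative edge lengths and node rewards, nodes $s,t$, and a budget $B$. We seek an $s$-$t$ walk of length at most $B$ whose distinct nodes have maximum total reward. In *TSP with deadlines*, each node $v$ also has a deadline $D(v)$. The walk leaves $s$ at time $0$, and it earns the reward of $v$ only if it reaches $v$ by time $D(v)$.

Orienteering has constant-factor approximations. Chekuri, Korula and Pál [8] gave a ratio of $2+\epsilon$ in undirected graphs, and Zhao and Xiao [15] recently gave a constant ratio in directed graphs. The reduction of Bansal *et al.* [3] from deadlines to orienteering loses a logarithmic factor, and [8] asks for better ratios. For general *time windows*, where nodes also have release times, no constant ratio is possible in polynomial time unless P = NP [15]. The question is whether deadlines alone force a loss that grows with the instance.

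Friggstad and Swamy [12] gave a partial answer. They obtained a ratio of $7.63+\epsilon$ in undirected graphs in time $n^{O(\log n\Delta)}$, where the distances are integers bounded by $\Delta$. Their algorithm guesses a node of the optimal walk at each of $O(\log\Delta)$ scales of length. With lengths in binary, the number of relevant scales can be linear in $n$, and the running time is exponential. Rounding the lengths does not help, since an arbitrarily small relative error can decide whether a deadline is met.

We show that deadlines cost only a constant factor on all instances, if quasi-polynomial time is allowed. Let $n=|V|$ and let $N$ be the length of the input in bits.

**Theorem 1.1** *Suppose we are given a polynomial-time $\alpha$-approximation for orienteering in $G$, for arbitrary endpoints, budgets and non-negative rewards. For any fixed $\epsilon>0$, there is a deterministic algorithm using this subroutine that runs in time $N^{O(\log^5 n)}$ and gives a $(1+\epsilon)(\alpha+1)$-approximation for TSP with deadlines in $G$. The graph may be directed or undirected.*

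**Theorem 1.2** *TSP with deadlines can be approximated in time $N^{O(\log^5 n)}$ to within $3+\epsilon$ in undirected graphs, for any fixed $\epsilon>0$, and to within an absolute constant in directed graphs.*

The ratio $3+\epsilon$ matches the one that [8] obtains, in polynomial time, for a fixed number of time windows.

**Overview of Algorithmic Ideas and Other Results:** It is natural to cut the optimal walk into pieces and replace each piece using an orienteering algorithm. The difficulty is that different replacements may collect the same nodes. The recursive greedy algorithm of Chekuri and Pál [10] divides the walk *in time*. Its two recursive calls compete for the same nodes, so the ratio grows by one at each level.

We divide the instance *in space*. The two recursive calls receive disjoint sets of nodes, so they do not compete. This requires a cut that the optimal walk crosses only a few times, and in a general graph a useful cut of this kind need not exist. We find one after setting aside a small number of pieces of the walk.

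First, we give up an $\epsilon$ fraction of the reward to put the walk ahead of schedule. After this step, every prefix of the walk consists of $O(\log n)$ paths, each of which is a shortest path up to an error no larger than the time saved so far. Next, consider the smallest ball that contains more than half the nodes of the walk, and let $r$ be its radius. The walk has three parts.

- While it has saved less than about $r$, it consists of a few near-shortest paths. A random cut inside the ball crosses this part $O(\log n)$ times.
- While it has saved between about $r$ and $n^2r$, it splits into $O(\log^2 n)$ pieces, each of which is an ordinary orienteering instance.
- Once it has saved more than that, it may return to the ball many times. However, its first return can collect everything that the later returns would.

We solve the orienteering instances greedily and recurse on the two sides of the cut. Each greedily collected node is charged only once, so the ratio does not depend on the depth of the recursion.

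Theorem 1.1 has the following further consequences.

- Unless NP has quasi-polynomial time algorithms, TSP with deadlines is not NP-hard to approximate within every constant. Under that assumption, the hardness of time windows does not extend to deadlines.
- The same ratios hold, in quasi-polynomial time, if each reward is an explicitly given non-increasing step function of the arrival time. Replace each node by one copy per step, whose reward is the drop at the end of that step.
- If all time windows have positive lengths within a factor $L$ of each other, there is a quasi-polynomial time $O(\log 2L)$ approximation, in directed or undirected graphs (Section 4).

**Related Work:** Blum *et al.* [6] introduced the excess of a path and gave the first constant ratio for orienteering in general undirected graphs. Bansal *et al.* [3] gave ratios of $O(\log n)$ for deadlines and $O(\log^2 n)$ for time windows. Chekuri and Korula [7] gave a ratio of $O(\alpha\max\{\log \mathrm{OPT},\log L\})$ for time windows with unit rewards. Logarithmic ratios hold even for submodular rewards, in quasi-polynomial time [10] and now in polynomial time [5]. Zhao and Xiao [15] gave a polynomial-time $O(\sqrt{\log n/\log\log n})$ approximation for time windows and showed that it is tight unless NP $\subseteq$ SUBEXP. Theirs is also the best published ratio for deadlines with unrestricted lengths. Ren and Salavatipour [13] studied approximation schemes for deadlines in doubling metrics.

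Several of our ingredients come from earlier work. Shortcutting some parts of a walk, so that later parts can be treated as orienteering instances, is a central idea of [12]. The $\alpha+1$ analysis of the greedy algorithm is from [11, 9]. Cutting at a random radius is standard [4], as is choosing between an in-ball and an out-ball in a directed graph [14]. Guessing a cut and the places where the optimum crosses it is familiar from geometric approximation schemes [2, 1]. The new ingredients are the shortcutting rule of Section 3.1, which controls entire prefixes of the walk, and the separator that it yields in arbitrary directed graphs.

## 2 Preliminaries and Notation

Lengths, deadlines and $B$ are non-negative integers, and logarithms are to base 2. Let $d(u,v)$ be the shortest-path distance from $u$ to $v$; we assume $d(s,t)\le B$. We never use symmetry. To make all distances finite, add an edge of length $B+1$ from every node to every other. No feasible walk uses these edges. The version with a free endpoint reduces to ours by trying every $t$, with $B$ equal to the largest deadline.

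**Unit rewards:** Set the reward $w(v)$ to zero if $d(s,v)>D(v)$ or $d(s,v)+d(v,t)>B$. Let $w_{\max}$ be the largest remaining reward. We may assume it is positive, and $\mathrm{OPT}\ge w_{\max}$. Put $\mu=\epsilon w_{\max}/n$. Attach to each node $v$ a set of $\lfloor w(v)/\mu\rfloor$ new nodes, called *customers*, each with deadline $D(v)$ and at distance zero to and from $v$.

A walk *serves* a customer if it reaches it by its deadline. Some feasible walk serves at least $\mathrm{OPT}/\mu-n\ge(1-\epsilon)\mathrm{OPT}/\mu$ customers. Conversely, a walk that serves $x$ customers earns reward at least $\mu x$. It therefore suffices to maximize the number of customers served.

From now on, $V$, $n$ and $N$ refer to the new instance, which is only polynomially larger. Maximizing the number of customers visited from a given set, ignoring deadlines, is an orienteering problem in the original graph with integer rewards at most $n$.

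**Stops and legs:** A *stop* is a pair $(a,\tau)$ of a node and a time. We write $(a,\tau)\preceq(b,\tau')$ if $\tau+d(a,b)\le\tau'$. This relation is transitive, and we call such a pair of stops a *leg*. A *walk for the leg* leaves $a$ at time $\tau$ and reaches $b$ by time $\tau'$. Walks for consecutive legs can be concatenated by waiting at their common stop. Removing the waiting afterwards only makes visits earlier.

A customer $v$ is *safe* for the leg if
$$\tau'-d(v,b)\le D(v).$$
A walk for the leg can visit $v$ no later than $\tau'-d(v,b)$. Hence **a walk for a leg serves every safe customer it visits.**

**Parameters:** We use
$$C=\lceil 1/\epsilon\rceil,\qquad \lambda=\lceil\log n\rceil,\qquad q=2C\lambda+2,$$
$$\gamma=\frac1{192q},\qquad M=150q\lambda,\qquad H=\Big\lceil\frac{\ln n}{\gamma}\Big\rceil .$$

## 3 A $(1+\epsilon)(\alpha+1)$-approximation for TSP with Deadlines

Fix an optimal walk, and let $v_1,\dots,v_k$ be the customers it serves, in order. Note that $k<n$. Put $v_0=s$, $T_0=0$ and $T_i=T_{i-1}+d(v_{i-1},v_i)$. Then $T_i\le D(v_i)$ and $T_i+d(v_i,t)\le B$ for $1\le i\le k$. We often identify $v_i$ with its index $i$.

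For $i\le j$, the *excess* of the interval $[i,j]$ is
$$ex(i,j)=T_j-T_i-d(v_i,v_j).$$
It is a non-negative integer, and $ex(i,i+1)=0$. By the triangle inequality,
$$ex(i,j)+ex(j,l)\le ex(i,l)\qquad\text{for } i\le j\le l. \tag{1}$$
In particular, passing to a subinterval cannot increase the excess.

Sections 3.1 to 3.3 establish the structure of a near-optimal solution. The algorithm is in Section 3.4.

### 3.1 Getting Ahead of Schedule:

For each index $p$, consider the intervals before $p$ that are short compared to their distance from $p$, and define
$$E(p)=\max\{ex(i,j):\ 0\le i\le j,\ \ j+C(j-i)\le p\}.$$
This function is non-decreasing. The next two lemmas show that the prefix ending at $p$ is simple up to errors of $E(p)$, and that we can save this much time before reaching $p$.

**Lemma 3.1** *For each $p\ge1$ there are indices $0=i_0<i_1<\dots<i_l=p$, with $l\le q$, such that $ex(i_{a-1},i_a)\le E(p)$ for every $a$.*

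**Proof:** Work backwards from $p$. At an index $j>0$, step back by
$$\ell=\min\big\{j,\ \max\{1,\lfloor(p-j)/C\rfloor\}\big\}.$$
If $\ell=1$, the interval has excess zero. Otherwise $j+C\ell\le p$, so its excess is at most $E(p)$.

After the first step, $p-j\ge1$. Every later step, except possibly the last, multiplies $p-j$ by at least $1+1/(2C)$. Since $(1+1/(2C))^{2C}\ge2$ and $p<n$, there are at most $2C\lambda+2$ steps. $\square$

**Lemma 3.2** *There is a set $K\subseteq\{1,\dots,k\}$ with $|K|\ge(1-\epsilon)k$ and the following property. The walk from $s$ that visits $K$ in order along shortest paths reaches each $p\in K$ at time $T_p-S_p$, where $S_p$ is a non-decreasing sequence of integers and $S_p\ge E(p)$.*

**Proof:** Start with $p=k$. While $E(p)>0$, choose an interval $[i,j]$ that attains $E(p)$, delete the indices strictly between $i$ and $j$, and continue with $i$ in place of $p$. Let $K$ be the set of surviving positive indices.

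An iteration deletes fewer than $j-i\le(p-j)/C\le(p-i)/C$ indices. The differences $p-i$ sum to at most $k$, so at most $k/C$ indices are deleted.

The chosen intervals share at most their endpoints, and shortcutting $[i,j]$ saves exactly $ex(i,j)$. Thus $S_{p'}$ is the total excess of the chosen intervals that end at or before $p'$.

Suppose a surviving index $p'$ lies in $(i,p]$ for some iteration. Then $p'\ge j$, so $S_{p'}\ge ex(i,j)=E(p)\ge E(p')$. Every other surviving index is at most the final value of $p$, and so has $E(p')=0$. $\square$

For $p\in K$, define the *slack* $\sigma_p$ to be the largest power of two not exceeding $S_p$, or zero if $S_p=0$. Slacks are non-decreasing, and
$$\sigma_p\le S_p\le2\sigma_p,\qquad E(p)\le2\sigma_p. \tag{2}$$

We spend half the slack on two things: a short pause at every customer, and rounding all times to a set that can be enumerated. Let $\mathcal T$ consist of $0$, $B$, and all numbers $\ell+c\sigma/(6n)$ where

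- $\ell$ is a sum of at most $q$ distances between nodes,
- $\sigma$ is zero or a power of two in $[1,B]$, and
- $c$ is an integer with $|c|\le15qn$.

The set $\mathcal T$ has size $N^{O(q)}$ and does not depend on the optimal walk.

**Lemma 3.3** *For $p\in K$ there are times $\tau_p,\tau_p^+\in\mathcal T$ with*
$$\tau_p^+=\tau_p+\frac{\sigma_p}{6n},\qquad \tau_p^+\le T_p-\frac{\sigma_p}2, \tag{3}$$
*such that the following sequence is a chain under $\preceq$: first $(s,0)$, then $(v_p,\tau_p),(v_p,\tau_p^+)$ for each $p\in K$ in order, and finally $(t,B)$.*

**Proof:** Write $\delta_p=\sigma_p/(6n)$. By Lemma 3.1 and (2), there is a sum $\ell_p$ of at most $q$ distances with $0\le T_p-\ell_p\le2q\sigma_p$. Choose $\tau_p=\ell_p+c\delta_p$, with $c$ an integer, so that
$$T_p-S_p+3p\delta_p\ \le\ \tau_p\ \le\ T_p-S_p+(3p+1)\delta_p,$$
and put $\tau_p^+=\tau_p+\delta_p$. If $\sigma_p=0$, then $T_p-S_p=\ell_p$ and we take $c=0$. Otherwise, since $3p+2\le3n$, both $c$ and $c+1$ lie in $[-12n,\,12qn+3n]$. So both times belong to $\mathcal T$. Also $\tau_p^+\le T_p-S_p+\sigma_p/2$, which gives (3).

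If $i<j$ are consecutive in $K$, then $(T_j-S_j)-(T_i-S_i)=d(v_i,v_j)$ and $3j\delta_j\ge(3i+2)\delta_i$. Hence $\tau_i^++d(v_i,v_j)\le\tau_j$. For the two ends of the chain, $\tau_p\ge T_p-S_p\ge d(s,v_p)$ and $\tau_p^++d(v_p,t)\le T_p+d(v_p,t)\le B$. $\square$

We call this chain the *schedule*. Its positions are regarded as distinct even when two of its stops coincide. A *scheduled leg* is a leg given by two positions of the schedule, in order. It *holds* $p\in K$ if both stops of $p$ lie between these positions, inclusive. Scheduled legs are *non-overlapping* if their ranges of positions share at most endpoints. The two stops of $p$ are adjacent, so at most one leg in a non-overlapping list holds $p$.

### 3.2 Finding a Separator:

Let $\mathcal A$ consist of the empty set and all sets of the forms
$$\{v:\max\{d(u,v),\,d(v,u),\,4d(z,v)\}\le\rho\},$$
$$\{v:\max\{d(u,v),\,d(v,u),\,4d(v,z)\}\le\rho\},$$
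where $u,z\in V$ and $\rho\ge0$. There are at most $2n^3+1$ such sets, and they can be listed in polynomial time.

In this subsection and the next, fix a non-empty set $X\subseteq K$ and let $m=|X|$. A *run* is a set of consecutive members of $X$. Define
$$Ball(u,r)=\{v: d(u,v)\le r\text{ and }d(v,u)\le r\}.$$
Let $r\ge0$ be the least radius for which some ball contains more than $m/2$ members of $X$, and let $u$ be the center of such a ball. Put $Z=Ball(u,2r)$. Any two nodes of $Z$ are within distance $4r$ in each direction. A member $p$ of $X$ is

- *early* if $\sigma_p<r$,
- *middle* if $r\le\sigma_p<24n^2r$, and
- *late* if $\sigma_p\ge24n^2r$.

The three classes occur in this order. If $r=0$, every member is late.

A set $A\subseteq Z$ partitions $X$ into three parts:

- $X_{in}$ consists of the early members in $A$.
- $X_{out}$ consists of the early members outside $A$ and the late members outside $Z$.
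- $X_{dir}$ consists of the middle members and the late members in $Z$.

The first two parts will be collected recursively, and the third directly.

**Lemma 3.4** *There is a set $A\in\mathcal A$ with $A\subseteq Z$ such that $|X_{in}|,|X_{out}|\le(1-\gamma)m$ and $X_{in}$ is a disjoint union of at most $39q$ runs.*

**Proof:** Suppose at least $m/4$ members of $X$ in $Ball(u,r)$ are not early. They all belong to $X_{dir}$, so $A=\emptyset$ works. We may therefore assume that $Ball(u,r)$ contains more than $m/4$ early members. In particular, $r>0$.

*The early members in $Z$ lie in a few short stretches.* Apply Lemma 3.1 to the last early member. By (2), the early members are covered by at most $q$ intervals, each of excess at most $2r$. For each interval that contains an early member in $Z$, let $i$ and $j$ be the first and last such members, and call $X\cap[i,j]$ a *stretch*. All its members are early, and
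$$T_j-T_i=d(v_i,v_j)+ex(i,j)\le6r. \tag{4}$$
Every early member in $Z$ belongs to a stretch.

*Balance.* Divide the time range $[T_i,T_j]$ of each stretch into 24 parts of length at most $r/4$. One of these at most $24q$ parts contains the times $T_p$ of a set $Y$ of at least $m/(96q)$ early members in $Ball(u,r)$. Let $z$ be a median member of $Y$. At least half the members $y$ of $Y$ come at or after $z$, and these satisfy $d(z,y)\le r/4$. At least half come at or before $z$, and these satisfy $d(y,z)\le r/4$.

The sets $\{v:d(z,v)\le r/2\}$ and $\{v:d(v,z)\le r/2\}$ intersect in $Ball(z,r/2)$. By the minimality of $r$, this ball contains at most $m/2$ members of $X$. So one of the two sets contains at most $3m/4$ members. Let $f(v)$ be $d(z,v)$ or $d(v,z)$ accordingly. For $\rho\in[r,2r]$, define
$$A=\{v:\max\{d(u,v),\,d(v,u),\,4f(v)\}\le\rho\}.$$
Then $A\subseteq Z$. Since $f\le r/2$ on $A$, we have $|X_{in}|\le3m/4$. Since $A$ contains at least half of $Y$, we have $|X_{out}|\le m-m/(192q)$. These bounds hold for every such $\rho$.

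*Crossings.* Choose $\rho$ uniformly from $[r,2r]$, and go through the members of one stretch in order. By (4), the distances from each member to the next sum to at most $6r$. Membership in $A$ is decided by three tests, each of the form $c\,d(y,v)\le\rho$ or $c\,d(v,y)\le\rho$ for a fixed node $y$. The three values of $c$ are $1$, $1$ and $4$.

In a step from $x$ to $x'$, the quantity $d(y,\cdot)$ increases by at most $d(x,x')$. So a test of the first form changes from true to false with probability at most $c\,d(x,x')/r$. Similarly, $d(\cdot,y)$ decreases by at most $d(x,x')$, so a test of the second form changes from false to true with at most this probability.

The changes of a test alternate in direction. Hence its expected number of changes along the stretch is at most $2\cdot6c+1$. Membership in $A$ therefore changes at most $13+13+49=75$ times in expectation. It follows that the members of the stretch in $A$ form at most $1+75/2<39$ runs in expectation.

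Summing over the stretches, for some $\rho$ the set $X_{in}$ is a union of at most $39q$ runs. Merging runs that share a member makes them disjoint. $\square$

**Lemma 3.5** *The middle members can be partitioned into at most $4q(2\lambda+6)$ runs, such that a run with first member $i$ and last member $j$ satisfies $ex(i,j)\le\sigma_i/2$.*

**Proof:** The slacks of middle members are powers of two in $[r,24n^2r)$, so they take at most $2\lambda+6$ values. Fix one such value $\sigma$. The members with slack $\sigma$ form a run. Applying Lemma 3.1 to the last of them, and using (2), we can partition them into at most $q$ runs, each inside an interval of excess at most $2\sigma$.

Split each of these runs greedily. Start a new run at the first member whose excess from the start of the current run exceeds $\sigma/2$. The excess between consecutive starting members then exceeds $\sigma/2$, so by (1) there are at most four starting members. $\square$

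### 3.3 Subdividing the Legs:

To *subdivide* a leg $x\preceq y$ at a stop $z$ with $x\preceq z\preceq y$ is to replace it by the legs $x\preceq z$ and $z\preceq y$. A set of customers is *collectible* on a leg if all of them are safe for the leg and a single walk for the leg visits them all.

**Lemma 3.6** *Let $\mathcal L$ be a list of non-overlapping scheduled legs that hold all members of $X$, and let $A$ be given by Lemma 3.4. We can make at most $M$ subdivisions at positions of the schedule, and label each resulting leg inner, outer or direct, so that:*

1. *the inner legs hold $X_{in}$, and the outer legs hold $X_{out}$;*
2. *$X_{dir}$ is partitioned into sets, one for each direct leg, each collectible on its leg.*

**Proof:** Mark the runs of Lemmas 3.4 and 3.5. If there are late members in $Z$, also mark the run $\{i^*\}$, where $i^*$ is the first of them. The marked runs are disjoint.

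For each marked run, with first member $i$ and last member $j$, subdivide at the positions of $(v_i,\tau_i)$ and $(v_j,\tau_j^+)$, unless they are already endpoints. The number of subdivisions is at most
$$2\big(39q+4q(2\lambda+6)+1\big)\le M.$$

Every member of $X$ is still held by exactly one leg. A leg that holds a member of a marked run lies between the two positions chosen for that run, so it holds no member of $X$ outside the run. Label a leg *inner* if it holds a member of $X_{in}$. Label it *direct* if it holds a middle member or $i^*$. Label all other legs *outer*. This gives the first property.

Consider a direct leg that holds members of a middle run with first member $i$ and last member $j$. Assign to it the members of $X$ that it holds. The walk that follows the schedule visits all of them. Let $p$ be one of them. The final stop of the leg is $(v_g,\tau')$ for some $g\in K$ with $p\le g\le j$ and $\tau'\le\tau_g^+$. By (3), (1) and Lemma 3.5,
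$$\begin{aligned}
\tau'-d(v_p,v_g)&\le T_g-\sigma_g/2-d(v_p,v_g)\\
&=T_p+ex(p,g)-\sigma_g/2\\
&\le T_p+ex(i,j)-\sigma_i/2\\
&\le T_p\ \le\ D(v_p).
\end{aligned}$$
So $p$ is safe for the leg.

The leg that holds $i^*$ is exactly the pause $(v_{i^*},\tau_{i^*})\preceq(v_{i^*},\tau^+_{i^*})$. Assign to it *all* late members in $Z$. A closed walk from $v_{i^*}$ through them has length at most $4rn\le\sigma_{i^*}/(6n)$, so it fits in the pause. Each of them has index $p\ge i^*$, so $\tau_{i^*}^+\le T_{i^*}\le T_p\le D(v_p)$ and it is safe. This gives the second property. $\square$

### 3.4 The Algorithm:

The procedure ROUTE takes a set $U$ of customers, a list $\mathcal L$ of legs and a depth $h$. It returns a walk for every leg of $\mathcal L$.

> **ROUTE**$(U,\mathcal L,h)$:
>
> If $h=0$, return a shortest path for each leg.
>
> Otherwise, try every set $A\in\mathcal A$, every sequence of at most $M$ subdivisions of $\mathcal L$ at stops in $V\times\mathcal T$, and every labeling of the resulting legs as inner, outer or direct. For each choice:
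>
> 1. Set $W=\emptyset$. For each direct leg in turn, use the orienteering algorithm to find a walk for it, with reward 1 on the customers of $U\setminus W$ that are safe for the leg and reward 0 elsewhere. Add to $W$ the rewarded customers that this walk visits.
> 2. Call ROUTE$((U\setminus W)\cap A,\ \text{inner legs},\ h-1)$.
> 3. Call ROUTE$((U\setminus W)\setminus A,\ \text{outer legs},\ h-1)$.
> 4. Concatenate the walks found to obtain a walk for each leg of $\mathcal L$.
>
> Return the solution that serves the most customers of $U$.

**Lemma 3.7** *Let $\mathcal L$ be a list of non-overlapping scheduled legs that hold a set $X\subseteq U\cap K$. If $(1-\gamma)^h|X|<1$, then ROUTE$(U,\mathcal L,h)$ serves at least $|X|/(\alpha+1)$ customers of $U$.*

**Proof:** We use induction on $h$. The claim is trivial if $X$ is empty, which includes the case $h=0$. Otherwise, consider the choice given by Lemmas 3.4 and 3.6, and let $W$ be the set at the end of Step 1. All customers of $W$ are served.

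Let $X_e$ be the collectible set assigned to a direct leg $e$. When $e$ is processed, all customers of $X_e\setminus W$ have reward 1, and one walk for $e$ visits them all. So this step adds at least $|X_e\setminus W|/\alpha$ new customers. Summing over the direct legs,
$$\alpha|W|\ge|X_{dir}\setminus W|.$$

The inner legs hold $X_{in}\setminus W$, which is contained in $(U\setminus W)\cap A$. The outer legs hold $X_{out}\setminus W$, which is contained in $(U\setminus W)\setminus A$ because $A\subseteq Z$. Both sets have size at most $(1-\gamma)|X|$, so the induction hypothesis applies to both calls.

The set $W$ and the customer sets given to the two calls are pairwise disjoint. If $x$ customers of $U$ are served in all, then
$$\begin{aligned}
(\alpha+1)x&\ge(\alpha+1)|W|+|X_{in}\setminus W|+|X_{out}\setminus W|\\
&\ge|W|+|X\setminus W|\\
&\ge|X|.\qquad\square
\end{aligned}$$

**Proof of Theorem 1.1.** Call ROUTE with all customers, the single leg $(s,0)\preceq(t,B)$, and depth $H$. The result is a feasible $s$-$t$ walk. Every leg that arises has duration at most $B$, so the orienteering calls can be made in the original graph.

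The initial leg holds $K$, and $(1-\gamma)^H|K|\le|K|/n<1$. By Lemmas 3.7 and 3.2, the walk serves at least $(1-\epsilon)k/(\alpha+1)$ customers. Its reward in the original instance is therefore at least $(1-\epsilon)^2\,\mathrm{OPT}/(\alpha+1)$. Rescaling $\epsilon$ gives the stated ratio.

No list contains more than $MH+1$ legs. So the number of choices in one call is at most
$$|\mathcal A|\cdot\big(1+(MH+1)\,n\,|\mathcal T|\big)^M\cdot3^{MH+1}=N^{O(q^2\log n)}.$$
Each choice takes polynomial time and makes two recursive calls. The depth is $H=O(q\log n)$, so the total time is $N^{O(q^3\log^2n)}$. For fixed $\epsilon$, this is $N^{O(\log^5n)}$. $\square$

**Proof of Theorem 1.2.** Theorem 1 of [15] gives a deterministic polynomial-time constant-factor approximation for $s$-$t$ orienteering with non-negative rewards in directed graphs. Theorem 1.1 then gives the directed result.

For undirected graphs, Theorem 1.1 of [8] gives a polynomial-time $(2+\delta)$-approximation, for any fixed $\delta>0$, for maximizing the number of distinct nodes on an $s$-$t$ walk within a budget. Our calls have integer rewards at most $n$. To handle them, replace each node of reward $x$ by $x\lceil1/\delta\rceil$ copies at distance zero. Then run the algorithm of [8] on the shortest-path metric of these copies and the two endpoints.

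The endpoints contribute at most 2 to the count, while a non-zero optimum visits at least $1/\delta$ copies. This gives $\alpha=2+O(\delta)$, and the result follows from Theorem 1.1. $\square$

## 4 Time Windows of Comparable Length

Now each node has a window $[R(v),D(v)]$ with integer endpoints. The walk may wait, and it earns the reward of $v$ if it is at $v$ at some time in the window.

**Theorem 4.1** *Suppose all windows have positive length, and the longest is at most $L$ times the shortest. Then there is an $O(\log2L)$ approximation with running time $N^{O(\log^5n)}$, in directed or undirected graphs.*

**Proof:** Discard the rewards that no feasible walk can earn, and pass to unit-reward customers as in Section 2.

Put $v$ in class $j$ if $2^j\le D(v)-R(v)<2^{j+1}$. There are at most $\log L+2$ non-empty classes. The window of such a customer contains a multiple $g(v)$ of $2^j$. Split it into a left part $[R(v),g(v)]$ and a right part $[g(v),D(v)]$. Form one instance for each choice of class, parity of $g(v)/2^j$, and side. A solution to any of these is a solution to the original instance, and one of them has optimum at least $\mathrm{OPT}/(4\log L+8)$.

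It suffices to approximate each of these instances within a constant. We may assume that it uses right parts: otherwise reverse all edges, swap $s$ and $t$, and replace each time $\tau$ by $B-\tau$. The customers then form groups with common release times $g_1<g_2<\cdots$, and every window of group $i$ ends before $g_{i+1}$. From any start time at least $g_i$, group $i$ is an instance of TSP with deadlines. Let $\beta$ be the constant ratio of Theorem 1.2.

We combine the groups by dynamic programming. The entry $F_i(b,x)$ is the earliest time at which a walk found so far ends at $b$, credited with $x$ customers from the first $i$ groups. Initially $F_0(s,0)=0$ and all other entries are infinite. To compute $F_i$, first copy $F_{i-1}$. Then, for every finite entry $F_{i-1}(b',x')$, all nodes $a,b$ and every integer $1\le y\le n$, put
$$\tau=\max\{g_i,\ F_{i-1}(b',x')+d(b',a)\}.$$
Call a budget *successful* if the algorithm of Theorem 1.2, applied to group $i$ with endpoints $a,b$ and start time $\tau$, serves at least $y$ customers. If $B$ is successful, binary search finds a successful integer budget $B'\le B$ such that $B'=0$ or $B'-1$ is unsuccessful. Use $\tau+B'$ as a candidate for $F_i(b,x'+y)$.

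Suppose an optimal walk serves $y^*\ge1$ customers of group $i$, beginning with $a$ and ending with $b$ at time $\tau^*$. By induction, the entry corresponding to its earlier groups gives a value $\tau$ no later than the time at which it serves $a$. For $y=\lceil y^*/\beta\rceil$, every budget of at least $\tau^*-\tau$ is successful. Hence $\tau+B'\le\tau^*$, which continues the induction.

So some final entry $F(b,x)$ has $F(b,x)+d(b,t)\le B$, with $x$ at least a $1/\beta$ fraction of the optimum. The number of calls to the algorithm of Theorem 1.2 is polynomial. $\square$

## 5 Open Problems

- Is there a polynomial-time $O(1)$ approximation for TSP with deadlines with arbitrary lengths? Our algorithm guesses a poly-logarithmic number of stops at each level, and we do not know how to avoid this.
- Can the ratio $\alpha+1$ be reduced to $\alpha$, even in quasi-polynomial time? Apart from the factor $1+\epsilon$, our only loss is in the greedy step.
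- What is the correct dependence on $L$ for time windows? In view of [15], it is natural to ask whether $O(\sqrt{\log 2L})$ is possible.
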